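\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rkp}{\operatorname{rank}_+}
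\newcommand{\rks}{\operatorname{rank}_{\mathrm{psd}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Exponential Inapproximability of Nonnegative\\ and Semidefinite Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose an $N\times N$ integer matrix is promised to equal $\U\V^\top$, where $\U,\V$ are Boolean matrices with $r$ columns. Merging equal rows gives a nonnegative factorization with at most $2^r$ terms. We show that, up to the power of $r$ in the exponent, no efficient algorithm does better. Unless 3SAT has randomized subexponential algorithms, there is a $\delta>0$ for which time $2^{r^\delta}\poly(N)$ does not suffice to distinguish such a matrix from one with no nonnegative factorization, and even no positive semidefinite factorization, of size $2^{r^\delta}$.

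In terms of the dimension, it is hard to distinguish nonnegative rank $(\log N)^{O(1)}$ from nonnegative rank $\widetilde\Omega(N^{1/2})$ and semidefinite rank $\widetilde\Omega(N^{1/4})$. The reduction starts from worst-case 3SAT and does not use the PCP theorem. It attaches to a matrix of large semidefinite rank a hint that can be read only with a satisfying assignment. The analysis rests on a short lifting theorem from sum-of-squares degree to semidefinite rank, valid for low-discrepancy gadgets of any size.
\end{abstract}

\section{Introduction}

In nonnegative matrix factorization ($\mathsf{NMF}$) we are given $\M\in\R_{\ge0}^{N\times N}$ and look for a decomposition
\begin{equation}\label{eq:nmf}
\M=\U\V^\top,\qquad \U,\V\in\R_{\ge0}^{N\times r}.
\end{equation}
The least possible $r$ is the nonnegative rank $\rkp(\M)$. Computing it is $\mathsf{NP}$-hard \cite{Vav09}, so efficient algorithms assume something about the factors, such as separability \cite{AGKM12} or randomness \cite{CSTZ22}. This paper asks whether one can drop these assumptions by settling for a larger factorization:
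\begin{quote}
\emph{If $\M$ has a factorization of size $r$, how small a factorization can be found efficiently?}
\end{quote}
The question arises in at least three settings.

\paragraph{Sparse Boolean Factors}
Chen, Song, Tao and Zhang \cite{CSTZ22} study factors in the set $\cS_{N,r,k}$ of Boolean $N\times r$ matrices with exactly $k$ ones per row. They recover a random sparse $\mathbf W$ from $\mathbf W\mathbf W^\top$ in polynomial time. For worst-case inputs, symmetric or not, they give an algorithm that gets $\epsilon N^2$ more entries wrong than the optimum and is quasipolynomial for small $k$. This leaves open whether extra columns, in place of wrong entries, make the worst case tractable.

\paragraph{Bicriteria Approximation}
In applications $r$ is much smaller than $N$, and a factorization of size $\poly(r,\log N)$ would still be a substantial compression. A bicriteria algorithm outputs such a factorization, with error at most some multiple of the best error at size $r$. When \eqref{eq:nmf} is solvable, its output must be exact.

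\paragraph{Extended Formulations}
The nonnegative rank of a slack matrix is, up to an additive constant, the size of the smallest linear program whose projection lies between two given polyhedra \cite{Yan91}. For semidefinite programs the same role is played by the semidefinite rank $\rks\le\rkp$ \cite{GPT13}. Our question then asks whether the search for small formulations can be automated.

\subsection{Our Results}

We use the following assumption, which is weaker than the randomized Exponential Time Hypothesis.

\begin{assumption}\label{assume}
There is an $\eta\in(0,1)$ such that 3SAT on formulas of size $n$ has no bounded-error randomized algorithm running in time $O(2^{n^\eta})$.
\end{assumption}

Our main result is a reduction whose gap is exponential in the optimum. The small factorization is of a very restricted kind, and the lower bound applies to a very general kind.

\begin{theorem}[Exponential gap, informal version of Theorem~\ref{thm:main}]\label{thm:intro}
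Given a 3-CNF formula of size $n$ and any $N$ between a fixed polynomial in $n$ and $2^n$, one can sample in time $N^2\poly(n)$ an $N\times N$ nonnegative integer matrix $\M$ such that, for some $r=\poly(n)$ independent of $N$:
\begin{itemize}
\item if the formula is satisfiable, then $\M=\U\V^\top$ with $\U,\V\in\cS_{N,r,k}$;
\item otherwise, with probability $9/10$, $\rkp(\M)>N^{1/2}/r$ and $\rks(\M)>N^{1/4}/r$.
\end{itemize}
\end{theorem}

Call $\M$ \emph{$r$-factorable} if $\M=\U\V^\top$ over the integers, with $\U,\V\in\cS_{N,r,k}$ for some $k$.

\begin{corollary}\label{cor:main}
The following hold for bounded-error randomized algorithms.
\begin{enumerate}
\item Under Assumption~\ref{assume}, there is a $\delta>0$ such that no algorithm running in time $2^{r^\delta}N^{O(1)}$ distinguishes $r$-factorable matrices from matrices with $\rks>2^{r^\delta}$.
\item Under Assumption~\ref{assume}, for every $a>1$ there is a $b$ such that, for $r\le(\log N)^b$, no algorithm running in time $2^{(\log N)^a}$ distinguishes $r$-factorable matrices from matrices with $\rkp>N^{1/2}/r$ and $\rks>N^{1/4}/r$.
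\item Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for no $\epsilon>0$ can $\rks$ be approximated in polynomial time within $N^{1/4-\epsilon}$.
\end{enumerate}
\end{corollary}

So even at polylogarithmic rank, a polynomial-time bicriteria algorithm cannot guarantee $N^{1/2-\epsilon}$ columns, whatever its approximation factor and whatever norm measures the error.

\begin{remark}[Optimality]
The gap in item 1 is optimal up to the value of $\delta$. An $r$-factorable matrix has at most $2^r$ distinct rows, and listing them gives a factorization of size $2^r$. The running time in item 2 also has the right form. Moitra's algorithm \cite{Moi13} decides whether $\rkp(\M)\le r$ in time $2^{\poly(r,\log N)}$ on these inputs.
\end{remark}

\begin{remark}[Scope]
We do not claim that the exponents $1/2$ and $1/4$ are optimal. Our instances have $\U\neq\V$ and $k$ polynomially related to $r$, so the symmetric problem and the case of constant $k$ are not covered.
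\end{remark}

\subsection{Related Work}

\paragraph{Hardness of Factorization}
Vavasis \cite{Vav09} proved that exact $\mathsf{NMF}$ is $\mathsf{NP}$-hard. Arora, Ge, Kannan and Moitra \cite{AGKM12} ruled out time $N^{o(r)}$ under the Exponential Time Hypothesis, and Shitov \cite{Shi17} showed that semidefinite rank is complete for the existential theory of the reals. These results concern exact values. Chalermsook et al.\ \cite{CHHK14} study polynomial-factor inapproximability for biclique cover and partition, the combinatorial relatives of $\mathsf{NMF}$. We know of no earlier worst-case reduction that separates nonnegative rank $r$ from a superpolynomial function of $r$.

Hrube\v{s} \cite{Hru20} showed that small circuits give small nonnegative factorizations of slightly shifted Hamming distance matrices. Together with a counting argument, this suggests large gaps under cryptographic assumptions. Our result needs only a worst-case assumption, and in this respect resembles the theorem of Atserias and M\"uller \cite{AM20} on automating resolution.

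\paragraph{Lifting Theorems}
Lee, Raghavendra and Steurer \cite{LRS15} lifted sum-of-squares degree to semidefinite rank using the index gadget, and applied this to Grigoriev's knapsack polynomial \cite{Gri01}. We follow their plan. Our gadget, however, is partial and exponentially large, so we prove a version that depends only on discrepancy. Lifting theorems for classical models include \cite{GLMWZ16,MM22}. Exponential lower bounds on the semidefinite rank of specific matrices were recently obtained in \cite{OAI26b,Exp26}. We do not use those results, and we claim no priority over them for the manipulation of matrix square roots in Section~\ref{sec:lift}.

\paragraph{Nearest Codeword}
The encoding of 3SAT in Section~\ref{sec:affine} is adapted from OpenAI's polynomial-factor hardness proof for the closest vector and nearest codeword problems \cite{OAI26a}. The tables indexed by local assignments, the Reed--Solomon constraints on power sums and the use of valuations come from that work. We need many solutions with disjoint supports over a large prime field, so we give a complete proof of this variant.

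\paragraph{Counting Formulations}
Rothvo\ss{} \cite{Rot13} and Bri\"et, Dadush and Pokutta \cite{BDP15} discretized linear and semidefinite formulations in order to count them. Section~\ref{sec:sample} combines their discretization with Occam's razor \cite{BEHW87}.

\subsection{Miscellaneous Notation}

We write $[n]=\{1,\dots,n\}$, $\|w\|_0$ for the number of nonzero entries of $w$, and $d_H$ for Hamming distance. For $z\in\{0,1\}^s$ let $|z|=\sum_iz_i$ and $z^S=\prod_{i\in S}z_i$. All probability spaces are finite. For a matrix-valued function $A$ on such a space, $\|A\|=(\E\|A\|_F^2)^{1/2}$, where $\|\cdot\|_F$ is the Frobenius norm.

\section{Technical Overview}

We think of a row as the input of a player Alice and of a column as the input of a player Bob. We first build an exponentially large matrix $\cM$ of polynomial rank, and then output a random submatrix.

\subsection{A Hint That Only a Witness Can Read}

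Let $s=2d+1$ and $g(t)=(t-d)(t-d-1)$, which is nonnegative on the integers. Suppose that each of the bits $z_1,\dots,z_s$ is found by following a pointer of Alice into an array of Bob. The matrix with entries $g(|z|)$ has low rank, because $g$ is quadratic, but its semidefinite rank is large \cite{LRS15}.

This matrix would be easy to factor if the players held additive shares of each $z_i$, since one short message would reveal $|z|$. We give them shares in a vector space $\Gamma$, masked by noise:
\[
\alpha_i-\beta_i=z_i\one+e_i .
\]
Reading these shares takes a linear functional that maps $\one$ to $1$ and kills the noise. If the formula is satisfiable, a fixed list of polynomially many functionals serves all of Bob's inputs. If it is not, then every functional that is nonzero on $\one$ takes a nearly uniform value on the noise.

Most pairs of inputs do not carry correct shares, and for them we add a penalty proportional to a Hamming distance. This keeps the rank low. It also makes $\cM$ computable without a satisfying assignment.

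\subsection{Lifting and Sampling}

For an unsatisfiable formula, the noise ensures that the gadget computing $z_i$ has low discrepancy even with the shares attached. Given a semidefinite factorization, we average Alice's factor over one gadget at a time and take a matrix square root after each step. Each step increases the Frobenius norm by a factor of at most $1+1/s$. The outcome is a low-degree sum of squares close to $g(|z|)$, contradicting Grigoriev's theorem.

This argument survives the deletion of a $1/\poly(n)$ fraction of the rows and columns. On the other hand, a size-$K$ factorization of a random $N\times N$ submatrix has a short description: about $K^2$ numbers in the nonnegative case and $K^4$ in the semidefinite case. If $N$ is larger than that, the factorization extends approximately to most of $\cM$.

\paragraph{Roadmap}
Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:affine} encodes 3SAT as an affine space. Section~\ref{sec:matrix} defines $\cM$ and factors it when the formula is satisfiable. Section~\ref{sec:lower} proves the lower bound and the main theorem.

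\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Definitions}

A 3-CNF formula has \emph{size $n$} if its variables are indexed by $[n]$ and it has between $1$ and $n$ clauses, each on three distinct variables.

\begin{definition}
The semidefinite rank $\rks(\M)$ is the least $K$ for which there are real positive semidefinite (psd) $K\times K$ matrices $A_i,B_j$ with $\M_{ij}=\tr(A_iB_j)$. Requiring these matrices to be diagonal gives $\rkp(\M)$. A \emph{Boolean factorization of size $r$} is an identity $\M=\U\V^\top$ over the integers in which $\U,\V$ are $0/1$ matrices with $r$ columns.
\end{definition}

\begin{fact}\label{fact:boolean}
A matrix with at most $R$ distinct rows and entries in $\{0,\dots,E\}$ has a Boolean factorization of size $RE$. Sizes add when matrices are summed or placed side by side. A Boolean factorization of size $k$ of an $N\times N$ matrix can be padded so that both factors lie in $\cS_{N,r,k}$, for any $r\ge3k$.
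\end{fact}

\begin{proof}
For each distinct row $v$ and each $h\in[E]$, take the rectangle formed by the copies of $v$ and the columns $j$ with $v_j\ge h$. The second claim is immediate. For the third, add $k$ columns that are zero in $\V$ and bring the row weights of $\U$ up to $k$. Do the same with the roles exchanged, and then add zero columns.
\end{proof}

\subsection{Analytic Tools}

The first tool is a form of the Powers--St{\o}rmer inequality \cite{PS70}.

\begin{fact}\label{fact:sqrt}
For psd matrices $Z_0,Z_1$ we have $\|(Z_1^{1/2}-Z_0^{1/2})^2\|_F\le\|Z_1-Z_0\|_F$.
\end{fact}

\begin{proof}
Let $\Delta=Z_1^{1/2}-Z_0^{1/2}$ and $\Sigma=Z_1^{1/2}+Z_0^{1/2}$. Then $Z_1-Z_0=(\Delta\Sigma+\Sigma\Delta)/2$ and $\Sigma\succeq\pm\Delta$. A unit eigenvector $v$ of $\Delta$ with eigenvalue $\lambda$ therefore satisfies $|v^\top(Z_1-Z_0)v|=|\lambda|\,v^\top\Sigma v\ge\lambda^2$. Square this and sum over an orthonormal eigenbasis.
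\end{proof}

\begin{theorem}[\cite{Gri01}]\label{thm:grig}
Let $s=2d+1$. Let $\mathcal G$ be the linear functional on real functions on $\{0,1\}^s$ given by $\mathcal G(z^S)=\binom{s/2}{|S|}/\binom{s}{|S|}$. Then $\mathcal G(f^2)\ge0$ whenever $\deg f\le d$.
\end{theorem}

As observed in \cite{LRS15}, this lower bound tolerates an inverse polynomial error.

\begin{lemma}\label{lem:knapsack}
Let $s=2d+1\ge3$ and $g(t)=(t-d)(t-d-1)$. If $f$ is a sum of squares of polynomials of degree at most $d$, then $|f(z)-g(|z|)|\ge\frac1{4(s+1)}$ for some $z\in\{0,1\}^s$.
\end{lemma}

\begin{proof}
The average of $z^S$ over $|z|=j$ is $\binom j{|S|}/\binom s{|S|}$, a polynomial in $j$ of degree at most $s$. By Lagrange interpolation, every function $h$ satisfies
\[
\mathcal G(h)=\sum_{j=0}^sc_j\E_{|z|=j}h(z),\qquad c_j=\prod_{i\in\{0,\dots,s\}\setminus\{j\}}\frac{s/2-i}{j-i}.
\]
We have
\[
\prod_{i=0}^s|s/2-i|=\tfrac12(d+\tfrac12)\prod_{i=1}^d(i^2-\tfrac14)\le\tfrac12\,d!\,(d+1)! .
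\]
Since $|s/2-j|\ge\frac12$ and $j!(s-j)!\ge d!(d+1)!$, it follows that $|c_j|\le1$. Also $\mathcal G(g(|z|))=g(s/2)=-\frac14$. Hence $\frac14\le\mathcal G(f-g(|z|))\le(s+1)\max_z|f(z)-g(|z|)|$.
\end{proof}

\section{An Affine Space with a Sparsity Gap}\label{sec:affine}

In this section we prove the following variant of the reduction in \cite{OAI26a}.

\begin{proposition}\label{prop:affine}
Let $\cF$ be a 3-CNF formula of size $n$. Let $L\ge2$ be an integer, let $J=nL^3+2L$, and let $q>n+2nJ(L+1)$ be prime. In time $\poly(q)$ one can write down linear equations over $\F=\F_q$ whose solution set $\cW\subseteq\F^m$ has these properties.
\begin{enumerate}
\item If $\cF$ is satisfiable, then $\cW$ contains $q$ vectors with pairwise disjoint supports.
\item If $\cF$ is unsatisfiable, then every $w\in\cW$ has $\|w\|_0>\frac{L}{14nq}\,m$.
\end{enumerate}
\end{proposition}

\subsection{The Equations}

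View $[n]$ as a subset of $\F$ and let $\mathcal P=\F\setminus[n]$. A \emph{type} is a pair $\tau=(C,\pi)$, where $C$ is a clause and $\pi$ is one of the seven assignments to its variables that satisfy it. There is one coordinate $w_{\tau,x,y}$ for each type $\tau$, each $x\in\mathcal P$ and each $y\in\F$. Thus $m\le7nq|\mathcal P|$. We impose three conditions, with the convention $0^0=1$.
\begin{enumerate}
\item[(a)] For each $\tau$ and $0\le j\le J$, the function $x\mapsto\sum_yw_{\tau,x,y}\,y^j$ on $\mathcal P$ is given by a polynomial $\mu_{\tau,j}\in\F[X]$ of degree at most $nj$.
\end{enumerate}
This polynomial is unique and depends linearly on $w$, because $|\mathcal P|>nJ$. Let $\KK$ be an algebraic closure of $\F(X)$. On polynomials in $\KK[Y]$ of degree at most $J$, define a $\KK$-linear functional by $\Lambda_\tau(Y^j)=\mu_{\tau,j}$.
\begin{enumerate}
\item[(b)] The functional $\Lambda_*=\sum_\pi\Lambda_{(C,\pi)}$ is the same for all clauses $C$, and $\Lambda_*(1)=1$.
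\item[(c)] For each $\tau=(C,\pi)$, each variable $i$ of $C$ and each $0\le j\le J$, the polynomial $\Lambda_\tau((Y-\pi_i)^j)$ is divisible by $(X-i)^j$.
\end{enumerate}
These conditions amount to $\poly(q)$ explicit linear equations in $w$.

\subsection{Proof of Proposition~\ref{prop:affine}}

\begin{proof}[Proof of item 1]
Let $\sigma$ satisfy $\cF$. Choose $f\in\F[X]$ of degree less than $n$ with $f(i)=\sigma_i$ for $i\in[n]$. For $c\in\F$ put $f_c=f+c\prod_{i\in[n]}(X-i)$. Let $w^c_{(C,\pi),x,y}$ be $1$ if $\pi$ agrees with $\sigma$ and $y=f_c(x)$, and $0$ otherwise.

For $w^c$, the functional $\Lambda_\tau$ is evaluation at $Y=f_c$ when $\tau$ agrees with $\sigma$, and is zero otherwise. So (a)--(c) hold. For each $x\in\mathcal P$ the $q$ values $f_c(x)$ are distinct, so the supports are disjoint.
\end{proof}

\begin{proof}[Proof of item 2]
Suppose that $w\in\cW$ has $\|w\|_0\le\frac{L}{14nq}m\le L|\mathcal P|/2$. We construct a satisfying assignment.

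\emph{Step 1: a common recurrence.}
Consider the matrix over $\F[X]$ with rows $(\tau,j)$ for $0\le j\le J-L$, columns $0\le l\le L$, and entries $\mu_{\tau,j+l}$. For at least half of the points $x\in\mathcal P$, at most $L$ values $y$ have $w_{\tau,x,y}\ne0$ for some $\tau$. At such an $x$, the coefficient vector of the product of $Y-y$ over these values lies in the kernel of the matrix.

Every minor of order $L+1$ therefore has at least $|\mathcal P|/2>nJ(L+1)$ roots. This exceeds its degree, so it is zero. Hence there is a nonzero $G\in\KK[Y]$ of degree at most $L$ with $\Lambda_\tau(GY^j)=0$ for all $\tau$ and all $j\le J-L$.

Define $\tilde\Lambda_\tau(f)=\Lambda_\tau(f\bmod G)$ on all of $\KK[Y]$, and define $\tilde\Lambda_*$ in the same way. These functionals agree with the original ones in degree at most $J-L$, and $\tilde\Lambda_*=\sum_\pi\tilde\Lambda_{(C,\pi)}$ for every $C$.

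\emph{Step 2: a common root.}
Let $G_\tau$ be the monic generator of the ideal $\{f:\tilde\Lambda_\tau(ff')=0\text{ for all }f'\}$, and define $G_*$ likewise. All of these polynomials divide $G$. Since $\tilde\Lambda_*(1)=1$, the polynomial $G_*$ is not constant, so it has a root $\theta\in\KK$. For every clause $C$, the product $\prod_\pi G_{(C,\pi)}$ is a multiple of $G_*$. We may therefore select for each $C$ a type $\tau=(C,\pi)$ with $G_\tau(\theta)=0$.

\emph{Step 3: the selected types are consistent.}
For each $i\in[n]$, fix a valuation $v_i$ of $\KK$ that extends the order of vanishing at $X=i$. We claim that every selected type $\tau=(C,\pi)$ and every variable $i$ of $C$ satisfy
\begin{equation}\label{eq:val}
v_i(\theta-\pi_i)>0 .
\end{equation}
This will finish the proof. Indeed, $v_i(\theta)$ and $v_i(\theta-1)$ cannot both be positive, so the selected local assignments agree wherever they overlap.

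Let $t=\deg G_\tau\in[L]$ and $h=nL^2$. The form $\tilde\Lambda_\tau(ff')$ is nondegenerate on $\KK[Y]/(G_\tau)$, so the matrix $H=(\mu_{\tau,a+b})_{0\le a,b<t}$ is invertible. Its determinant is a nonzero polynomial of degree at most $nt(t-1)\le h$. Thus all entries of $H^{-1}$ have valuation at least $-h$.

The nonleading coefficients of $G_\tau$ form the vector $-H^{-1}(\mu_{\tau,t+b})_{0\le b<t}$, so they too have valuation at least $-h$. It follows that $v_i(\theta)\ge-h$. Otherwise $\theta^t$ would be the unique term of least valuation in $G_\tau(\theta)=0$.

Let $f_\theta\in\KK[Y]$ have coefficient vector $H^{-1}(1,\theta,\dots,\theta^{t-1})^\top$. Its coefficients have valuation at least $-Lh$. Moreover $\tilde\Lambda_\tau(f_\theta f)=f(\theta)$ for every $f$: this holds for $\deg f<t$ by construction, and both sides vanish on multiples of $G_\tau$.

Write $f_\theta=\sum_{a<t}c_a(Y-\pi_i)^a$, where still $v_i(c_a)\ge-Lh$. Take $j=Lh+1$. Since $j+t-1\le J-L$,
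\[
(\theta-\pi_i)^j=\sum_{a<t}c_a\,\Lambda_\tau\big((Y-\pi_i)^{j+a}\big).
\]
By (c), the right side has valuation at least $j-Lh=1$. This proves \eqref{eq:val}.
\end{proof}

\section{The Matrix and Its Boolean Factorization}\label{sec:matrix}

Section~\ref{sec:construct} defines the large matrix $\cM$ and shows that it has low rank. Section~\ref{sec:complete} factors it using a satisfying assignment.

\subsection{Construction}\label{sec:construct}

Given $\cF$ of size $n$, set
\[
d=3n,\qquad s=2d+1,\qquad P=128s^6,\qquad L=28nsP^2 .
\]
Apply Proposition~\ref{prop:affine} with the least admissible prime $q$, and set
\[
\ell=\Big\lfloor\frac{q-1}{sP}\Big\rfloor\ge\frac q{2sP},\qquad Q=q^2+sq .
\]
All of these numbers are $n^{O(1)}$. We assume $\cW\ne\emptyset$ until Section~\ref{sec:together}.

Let $\Gamma$ be the vector space of affine functions $\cW\to\F$. It contains the constant function $\one$ and the coordinate functions $\gamma_j(w)=w_j$. By parametrizing $\cW$, we identify $\Gamma$ with $\F^\kappa$ for some $\kappa\le m+1$. The linear functionals on $\Gamma$ that send $\one$ to $1$ are exactly the evaluations $\alpha\mapsto\alpha(w)$ at points $w\in\cW$.

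The \emph{noise distribution} $\nu$ is that of a sum of $\ell$ independent terms $\xi\gamma_j$, with $\xi\in\F$ and $j\in[m]$ uniform and independent.

\begin{definition}[Gadget]
Alice's space $\cX$ consists of the triples $x=(p,u,\alpha)\in[P]\times\{0,1\}\times\Gamma$, with the uniform distribution. Bob's space $\cY$ consists of the tuples $y=(\beta,(c_p,e_p)_{p\in[P]})$, where $\beta\in\Gamma$ and $c_p\in\{0,1\}$ are uniform, $e_p\sim\nu$, and all are independent. We keep only tuples of positive probability. Define
\[
z(x,y)=u\oplus c_p,\qquad \alpha'(x,y)=\beta+e_p+z(x,y)\one .
\]
\end{definition}

\begin{definition}[The matrix $\cM$]
For $a=(x_1,\dots,x_s)\in\cX^s$ and $b=(y_1,\dots,y_s)\in\cY^s$, write $x_i=(p_i,u_i,\alpha_i)$, $z_i=z(x_i,y_i)$ and $\alpha_i'=\alpha'(x_i,y_i)$. Put
\[
\cM(a,b)=g(|z|)+2Q\sum_{i=1}^sd_H(\alpha_i,\alpha_i').
\]
\end{definition}

\begin{fact}\label{fact:rank}
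There are $\rho,E=n^{O(1)}$ and maps $\phi:\cX^s\to[-E,E]^\rho$ and $\psi:\cY^s\to[-E,E]^\rho$ with $\cM(a,b)=\langle\phi(a),\psi(b)\rangle\in\{0,\dots,E\}$.
\end{fact}

\begin{proof}
Expand $g(|z|)=d(d+1)-s\sum_iz_i+\sum_{i,j}z_iz_j$, and expand each Hamming distance over its $\kappa$ coordinates. Each resulting term depends on $a$ only through at most two pairs $(p_i,u_i)$ and one coordinate of one $\alpha_i$. Let $\phi(a)$ list, for every term, the indicators of the possible values of these data. Let $\psi(b)$ list the corresponding values of the term.
\end{proof}

\subsection{Factoring with a Satisfying Assignment}\label{sec:complete}

\begin{lemma}\label{lem:complete}
If $\cF$ is satisfiable, then $\cM$ has a Boolean factorization of size $n^{O(1)}$.
\end{lemma}

\begin{proof}
The $sP$ noise vectors in a column $b$ are combinations of at most $sP\ell<q$ coordinate functions in total. So they all vanish at one of the $q$ disjointly supported vectors from Proposition~\ref{prop:affine}. This divides the columns into $q$ classes. By Fact~\ref{fact:boolean} we may treat one class at a time, so fix $w\in\cW$ at which all the noise vanishes. Then
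\begin{equation}\label{eq:read}
\alpha_i'(w)=\beta_i(w)+z_i\quad\text{in }\F .
\end{equation}

Call a matrix \emph{simple} if it has $n^{O(1)}$ distinct rows and its entries are nonnegative integers of size $n^{O(1)}$. By Fact~\ref{fact:boolean}, it suffices to write $\cM$ on our class as a sum of $n^{O(1)}$ simple matrices. We do this with three identities. Define
\[
\sigma_i=\sum_{j\le i}\big(\alpha_j(w)-\beta_j(w)\big)\bmod q\ \in\{0,\dots,q-1\},\qquad\sigma_0=0,
\]
and regard $\sigma_i$ as an integer. With $[\,\cdot\,]$ denoting the indicator of an event, put
\[
\Delta_i=\sigma_i-\sigma_{i-1}-z_i,\qquad \iota_i=[\Delta_i\ne0],\qquad \epsilon_i=[\alpha_i(w)\ne\alpha_i'(w)],\qquad \Phi_i=[\sigma_i>i].
\]

\emph{First identity.}
We have $|z|=\sigma_s-\sum_i\Delta_i$ and $g(|z|)-g(\sigma_s)=(|z|-\sigma_s)(|z|+\sigma_s-s)$. Therefore
\begin{equation}\label{eq:id1}
g(|z|)+Q\sum_i\iota_i=g(\sigma_s)+\sum_i\big(q^2\iota_i-\Delta_i\sigma_s\big)+\sum_{i,j}\big(q\iota_i+\Delta_i(1-z_j)\big).
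\end{equation}
Each summand on the right is nonnegative, because $|\Delta_i|\le q\iota_i$ and $\sigma_s$ is an integer in $[0,q)$.

\emph{Second identity.}
Since $\Phi_0=0$, telescoping gives
\begin{equation}\label{eq:id2}
2\sum_i\epsilon_i-\sum_i\iota_i=\Phi_s+\sum_i\big(2\epsilon_i+\Phi_{i-1}-\Phi_i-\iota_i\big).
\end{equation}
The $i$-th summand is clearly nonnegative when $\epsilon_i=1$. When $\epsilon_i=0$, equation \eqref{eq:read} gives $\sigma_i\equiv\sigma_{i-1}+z_i\pmod q$, and there are two cases. If $\sigma_i=\sigma_{i-1}+z_i$, then $\iota_i=0$ and $\Phi_i\le\Phi_{i-1}$. Otherwise $\sigma_{i-1}=q-1$ and $\sigma_i=0$. Then $\Phi_{i-1}=1$ because $q>s$, while $\Phi_i=0$, so the summand is $0$.

\emph{Third identity.}
Write evaluation at $w$ in coordinates as $\alpha(w)=\sum_{l\le\kappa}\omega_l\alpha_l$. Let
\[
\epsilon_{i,j}=\Big[\sum_{l\le j}\omega_l\alpha_{i,l}\ne\sum_{l\le j}\omega_l\alpha_{i,l}'\Big],
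\]
so that $\epsilon_{i,0}=0$ and $\epsilon_{i,\kappa}=\epsilon_i$. Then
\begin{equation}\label{eq:id3}
d_H(\alpha_i,\alpha_i')-\epsilon_i=\sum_{j=1}^\kappa\big([\alpha_{i,j}\ne\alpha_{i,j}']+\epsilon_{i,j-1}-\epsilon_{i,j}\big).
\end{equation}
These summands are nonnegative, since equal partial sums stay equal when equal terms are added.

Now add \eqref{eq:id1}, $Q$ times \eqref{eq:id2}, and $2Q$ times \eqref{eq:id3} for every $i$. The left sides sum to $\cM$. Each summand on the right depends on the row $a$ only through a constant number of items of the following kinds: a pair $(p_i,u_i)$, a coordinate $\alpha_{i,j}$, a sum $\sum_{j\le i}\alpha_j(w)$, or a sum $\sum_{l\le j}\omega_l\alpha_{i,l}$. Each item takes at most $\max(2P,q)$ values. So every summand is simple.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Section~\ref{sec:disc} shows that the gadget has low discrepancy when $\cF$ is unsatisfiable. Section~\ref{sec:lift} proves the lifting theorem, and Section~\ref{sec:sample} passes from a random submatrix to the whole matrix. Section~\ref{sec:together} combines the three.

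\subsection{The Gadget Has Low Discrepancy}\label{sec:disc}

For $z\in\{0,1\}$, define a distribution $\mathcal D_z$ on $\cX\times\cY$ as follows. Draw $y\in\cY$ and an independent uniform $p\in[P]$, and set
\[
x=(p,\ z\oplus c_p,\ \beta+e_p+z\one).
\]
Both $\mathcal D_0$ and $\mathcal D_1$ have the prescribed marginals on $\cX$ and $\cY$, since $c_p$ and $\beta$ are uniform. For $z\in\{0,1\}^s$ let $\mathcal D_z=\bigotimes_i\mathcal D_{z_i}$. The penalty vanishes on its support, so
\begin{equation}\label{eq:onsupport}
\cM(a,b)=g(|z|)\qquad\text{for all }(a,b)\text{ in the support of }\mathcal D_z .
\end{equation}
For $z\in\{0,1\}$, let $T_z:L^2(\cX)\to L^2(\cY)$ be the operator $T_zf(y)=\E_{\mathcal D_z}[f(x)\mid y]$. It is a contraction.

\begin{lemma}\label{lem:disc}
If $\cF$ is unsatisfiable, then $T_0-T_1$ has operator norm at most $1/(4s^3)$.
\end{lemma}

\begin{proof}
Let $\chi$ be a character of $\Gamma$ with $\chi(\one)\ne1$. Then $\chi(\alpha)=\zeta^{\alpha(w)}$ for a primitive $q$-th root of unity $\zeta$ and some $w\in\cW$. By Proposition~\ref{prop:affine},
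\begin{equation}\label{eq:bias}
0\le\E_{e\sim\nu}\chi(e)=\Big(1-\frac{\|w\|_0}m\Big)^\ell\le\exp\Big(-\frac{L}{28nsP}\Big)=\exp(-P)\le P^{-1/2}.
\end{equation}

For real $f\in L^2(\cX)$, write $(T_0-T_1)f=\frac1P\sum_pW_p$, where
\[
W_p=f(p,c_p,\beta+e_p)-f(p,1\oplus c_p,\beta+e_p+\one).
\]
Given $\beta$, the $W_p$ are independent. So the expected conditional variance of their average is at most $P^{-2}\sum_p\E W_p^2\le4\|f\|^2/P$.

With $\bar f(\alpha)=\E_{p,u}f(p,u,\alpha)$, the conditional mean of the average is $\E_{e\sim\nu}[\bar f(\beta+e)-\bar f(\beta+e+\one)]$. As a function of $\beta$, its Fourier coefficient at $\chi$ is that of $\bar f$ multiplied by $(1-\chi(\one))\E\chi(e)$. By \eqref{eq:bias} and Parseval's identity, its squared norm is at most $4\|f\|^2/P$.

Altogether $\|(T_0-T_1)f\|^2\le8\|f\|^2/P$, and $8/P=(4s^3)^{-2}$.
\end{proof}

\subsection{Lifting with a Low-Discrepancy Gadget}\label{sec:lift}

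The next theorem holds for any two couplings of any two finite probability spaces. Its bound involves neither the size of the spaces nor the size of the matrices.

\begin{theorem}[Lifting]\label{thm:lift}
Let $\mathcal D_0,\mathcal D_1$ be couplings of $\cX$ and $\cY$ whose conditional expectation operators satisfy $\|T_0-T_1\|\le1/(4s^3)$. Let $A$ and $B$ be functions on $\cX^s$ and $\cY^s$ with values in the psd $K\times K$ matrices. For every $d$ there is a sum $f$ of squares of polynomials of degree at most $d$ such that
\[
\Big|\E_{(a,b)\sim\mathcal D_z}\tr\big(A(a)B(b)\big)-f(z)\Big|\le11\cdot2^{-d}\,\|A\|\,\|B\|\qquad\text{for all }z\in\{0,1\}^s .
\]
\end{theorem}

\begin{proof}
We apply $T_0$ and $T_1$ entrywise to matrix-valued functions. They preserve positive semidefiniteness, and the operator norm bounds continue to hold.

\emph{One coordinate.}
Let $G$ be a psd-valued function on $\cX$, of any matrix size. For $y\in\cY$ let $Z_0=T_0G(y)$, $Z_1=T_1G(y)$ and $\Delta=Z_1^{1/2}-Z_0^{1/2}$. Define
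\[
F=\begin{pmatrix}Z_0^{1/2}&2s\,\Delta\end{pmatrix},\qquad G'(y)=F^\top F .
\]
Then $G'(y)$ is psd and of twice the size. With $v(z)=(1,\frac z{2s})^\top$ we have
\begin{equation}\label{eq:step}
(v(z)\otimes I)^\top G'(y)\,(v(z)\otimes I)=(Z_0^{1/2}+z\Delta)^2=T_zG(y)\qquad\text{for }z\in\{0,1\}.
\end{equation}
By Fact~\ref{fact:sqrt},
\[
\|G'(y)\|_F=\|FF^\top\|_F=\|Z_0+4s^2\Delta^2\|_F\le\|Z_0\|_F+4s^2\|Z_1-Z_0\|_F .
\]
Taking $L^2$ norms over $y$ gives
\begin{equation}\label{eq:growth}
\|G'\|\le(1+1/s)\|G\| .
\end{equation}

\emph{All coordinates.}
Start with $G^{(0)}=A$. Given $G^{(i-1)}(y_1,\dots,y_{i-1},x_i,\dots,x_s)$, fix all arguments except $x_i$ and apply the construction above. This yields $G^{(i)}(y_1,\dots,y_i,x_{i+1},\dots,x_s)$.

The final function $G=G^{(s)}$ is psd-valued, and $\|G\|\le(1+1/s)^s\|A\|\le\frac{11}4\|A\|$ by \eqref{eq:growth}. It consists of $K\times K$ blocks $G_{S,S'}$ indexed by $S,S'\subseteq[s]$. Multiplication by a fixed matrix commutes with the averaging operators. So applying \eqref{eq:step} in coordinates $s,s-1,\dots,1$ gives
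\[
(T_{z_1}\otimes\dots\otimes T_{z_s})A\,(b)=\sum_{S,S'}(2s)^{-|S|-|S'|}z^Sz^{S'}G_{S,S'}(b).
\]

\emph{Truncation.}
Let $H_{S,S'}=\E_b\tr(G_{S,S'}(b)B(b))$. The marginal of $b$ does not depend on $z$, so
\[
\E_{\mathcal D_z}\tr(AB)=\sum_{S,S'}(2s)^{-|S|-|S'|}H_{S,S'}\,z^Sz^{S'} .
\]
The matrix $H$ is symmetric. It is psd, because $h^\top Hh=\E\tr\big((h\otimes I)^\top G(h\otimes I)B\big)\ge0$ for every $h$. By Cauchy--Schwarz, $|H_{S,S'}|\le\frac{11}4\|A\|\|B\|$.

Let $f$ be the part of the sum with $|S|,|S'|\le d$. It comes from a principal submatrix of $H$, so it is a sum of squares of polynomials of degree at most $d$. Since $\sum_{|S|=j}(2s)^{-j}\le2^{-j}$, the weights $(2s)^{-|S|-|S'|}$ of the omitted terms add up to at most $4\cdot2^{-d}$.
\end{proof}

\subsection{From a Sample to the Whole Matrix}\label{sec:sample}

\begin{lemma}\label{lem:sample}
Let $\cM(a,b)=\langle\phi(a),\psi(b)\rangle\in[0,E]$, where $\phi,\psi$ take values in $[-E,E]^\rho$ and $E\ge1$. Let $K\le N$, and let $\cK$ be the cone of all psd, or of all diagonal psd, $K\times K$ matrices. Put $D=\rho+\dim\cK$ and $R=2NE\sqrt\rho$. Suppose that $\varepsilon\in(0,1)$ satisfies
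\begin{equation}\label{eq:samples}
\varepsilon N\ge D^2\ln(5D^2R^2/\varepsilon)+5 .
\end{equation}
Draw rows $a_1,\dots,a_N$ and columns $b_1,\dots,b_N$ independently. Then the following holds with probability at least $0.99$.

If $\cM(a_i,b_j)=\tr(A_iB_j)$ for some $A_i,B_j\in\cK$, then there are a set of rows and a set of columns, each of measure at least $1-\varepsilon$, and $\cK$-valued functions $A,B$ on these sets, such that
\[
\|A(a)\|_F\le R,\qquad\|B(b)\|_F\le R,\qquad|\cM(a,b)-\tr(A(a)B(b))|\le\varepsilon
\]
for all $a,b$ in these sets.
\end{lemma}

\begin{proof}
Identify $\R^\rho\times\operatorname{span}\cK$ isometrically with $\R^D$, and let $\lambda=\varepsilon/(2DR)$. A \emph{description} is a list $\xi_1,\dots,\xi_D$ of vectors in $[-R,R]^D$ whose coordinates are multiples of $\lambda/D$. There are at most $(5D^2R^2/\varepsilon)^{D^2}$ descriptions. A description \emph{accepts}:
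\begin{itemize}
\item a row $a$, if for some $A\in\cK$ the vector $(\phi(a),A)$ has norm at most $R$ and lies within $D\lambda$ of a combination $\sum_lc_l\xi_l$ with all $|c_l|\le1$;
\item a column $b$, if for some $B\in\cK$ the vector $(\psi(b),-B)$ has norm at most $R$ and its inner product with every $\xi_l$ is at most $R\lambda$ in absolute value.
\end{itemize}
For an accepted row and an accepted column,
\[
|\cM(a,b)-\tr(AB)|=|\langle(\phi(a),A),(\psi(b),-B)\rangle|\le2DR\lambda=\varepsilon .
\]
A description that rejects more than an $\varepsilon$ fraction of the rows, or of the columns, accepts the whole sample with probability at most $\exp(-\varepsilon N)$. By \eqref{eq:samples} and a union bound, with probability at least $0.99$ no such description accepts the whole sample.

It remains to turn a factorization of the sample into a description that accepts it. Let $\Sigma=\sum_iA_i$. Replace $A_i$ by $\Sigma^{-1/2}A_i\Sigma^{-1/2}$, using the pseudo-inverse, and replace $B_j$ by $\Sigma^{1/2}B_j\Sigma^{1/2}$. This preserves the factorization and membership in $\cK$. Afterwards $A_i\preceq I$ and $\tr B_j=\sum_i\cM(a_i,b_j)\le NE$. So all vectors $(\phi(a_i),A_i)$ and $(\psi(b_j),-B_j)$ have norm at most $R$, and the two families are orthogonal to each other.

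From the first family choose a basis of its span with maximum volume. By Cramer's rule, every member of the family is a combination of this basis with coefficients in $[-1,1]$. Pad the basis with zero vectors to length $D$, and round all coordinates toward zero to multiples of $\lambda/D$. Each vector moves by at most $\lambda$, so the resulting description accepts every $a_i$ and every $b_j$.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{theorem}[Exponential gap, formal version of Theorem~\ref{thm:intro}]\label{thm:main}
There are an integer constant $C$ and a randomized algorithm with the following behavior for all sufficiently large $n$. Let $r=n^C$. Given a 3-CNF formula $\cF$ of size $n$ and an integer $N$ with $r^4\le N\le2^n$, the algorithm runs in time $N^2n^{O(1)}$ and outputs $k\le r$ and $\M\in\{0,\dots,r\}^{N\times N}$ such that:
\begin{enumerate}
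\item if $\cF$ is satisfiable, then always $\M=\U\V^\top$ for some $\U,\V\in\cS_{N,r,k}$;
\item if $\cF$ is unsatisfiable, then with probability at least $9/10$, both $\rkp(\M)>N^{1/2}/r$ and $\rks(\M)>N^{1/4}/r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=n^{O(1)}$ be the bound from Lemma~\ref{lem:complete}. The algorithm computes $\cW$ by Gaussian elimination. If $\cW$ is empty, then $\cF$ is unsatisfiable, and it outputs the identity matrix, whose semidefinite rank is $N$. Otherwise it draws $a_1,\dots,a_N\in\cX^s$ and $b_1,\dots,b_N\in\cY^s$ independently and outputs $\M_{ij}=\cM(a_i,b_j)$.\footnote{With fair coins, use rejection sampling with a cutoff. This changes the distribution of the sample by $o(1)$ in total variation and stays within its support.} For large enough $C$, the bound on the entries follows from Fact~\ref{fact:rank}, and item 1 follows from Lemma~\ref{lem:complete} and Fact~\ref{fact:boolean}.

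Suppose now that $\cF$ is unsatisfiable, and let $\varepsilon=1/(24s^2(s+1))$. We apply Lemma~\ref{lem:sample} twice: to the diagonal cone with $K=\lfloor N^{1/2}/r\rfloor$, and to the full cone with $K=\lfloor N^{1/4}/r\rfloor$. In both cases $1\le\dim\cK\le N^{1/2}/r$, so $D^2\le4\rho^2N/r^2$. The logarithm in \eqref{eq:samples} is $O(n)$, and $\rho$ and $1/\varepsilon$ are bounded by polynomials in $n$ that do not depend on $C$. Hence \eqref{eq:samples} holds for large enough $C$. Both conclusions of the lemma then hold with probability at least $0.98$.

Assume they hold and that one of the two rank bounds fails. After padding with zeros, $\M$ has a factorization in the corresponding cone. Take the functions $A,B$ from Lemma~\ref{lem:sample} and extend them by zero to all rows and columns.

Every $\mathcal D_z$ has the sampling distributions as its marginals. So a pair drawn from it falls outside the two sets of the lemma with probability at most $2\varepsilon$. By \eqref{eq:onsupport} and the bound $0\le g(|z|)\le s^2$,
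\[
\Big|\E_{\mathcal D_z}\tr(AB)-g(|z|)\Big|\le\varepsilon+2\varepsilon s^2\le\frac1{8(s+1)}\qquad\text{for all }z\in\{0,1\}^s .
\]
By Lemma~\ref{lem:disc} and Theorem~\ref{thm:lift}, some sum $f$ of squares of polynomials of degree at most $d$ satisfies, for large $n$ and all $z$,
\[
\Big|\E_{\mathcal D_z}\tr(AB)-f(z)\Big|\le11\cdot2^{-3n}R^2\le2^{-n}n^{O(1)}<\frac1{8(s+1)} .
\]
The last two displays contradict Lemma~\ref{lem:knapsack}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In each case we run the supposed algorithm, with its error reduced by repetition, on the output of Theorem~\ref{thm:main}.

For item 1, take $\log_2N=\lceil n^{\eta/2}\rceil$ and $\delta=\eta/(4C)$. Then $2^{r^\delta}=2^{n^{\eta/4}}<N^{1/4}/r$ for large $n$. The algorithm would decide 3SAT in time $2^{O(n^{\eta/2})}$, contradicting Assumption~\ref{assume}.

For item 2, take $\log_2N=\lceil n^{\eta/(2a)}\rceil$ and $b=2aC/\eta$. Then $r\le(\log_2N)^b$, and the total time is again $2^{O(n^{\eta/2})}$.

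For item 3, take $N=r^t$ for an integer $t\ge\max(4,2/\epsilon)$. The reduction runs in polynomial time, and the ratio between the two cases exceeds $N^{1/4}/r^2\ge N^{1/4-\epsilon}$.
\end{proof}

\end{document}
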